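# On the computational cost of unknown margins in dimension reduction for conditional copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central copula subspace collects the covariate directions that influence the dependence between responses. We determine what unknown conditional margins cost in its estimation when covariates are many and computation is limited. We consider two responses, $p$ standard normal covariates, a conditional density with $s$ derivatives, and a one-dimensional central copula subspace identified by Kendall's tau. For large $p$ and $p\le n\le \exp(p^{1/3})$, the optimal worst-case error of statistical query estimators is of order $(\ln p/\ln n)^s$, whether the conditional distribution depends on three linear combinations of the covariates or on all of them. The lower bound holds in every strictly ordered one-parameter copula family with smooth positive densities on the closed square, for a known monotone covariate effect of fixed, sufficiently small size. In the same three-index models, hardness of continuous learning with errors rules out an error of $p^{-\epsilon}$ for every polynomial-time estimator at every polynomial sample size. Yet an error of order $\sqrt{p/n}$ is attained there by a sample mean if the margins are known and, for $s\ge5$, by exhaustive search if they are not.

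## 1 Introduction

The dependence between two measurements often changes with the circumstances in which they are taken. Two biomarkers may be more closely related in older patients, and two asset returns in turbulent markets. When many covariates are recorded, one would like to find the few combinations of them that drive such changes.

Conditional copulas describe this dependence separately from the margins (Patton 2006; Gijbels et al. 2011; Fermanian and Lopez 2018). Nagler, Claeskens and Gijbels (2025) introduced the central copula subspace and showed that, together with the marginal central subspaces, it spans the central subspace of the joint distribution. They proposed to reduce the dimension for each margin, estimate the margins, and then reduce the dimension for the copula. For known margins and fixed $p$, their Theorem 7.1 gives the rate $n^{-1/2}$ for subspaces of dimension at most three. Their Section 7.3 suggests that the error from nonparametric margins may be negligible as well.

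When $p$ is large, finding a central subspace can be computationally hard. Damian et al. (2024) characterized this for Gaussian single-index models, and Damian et al. (2025), Diakonikolas et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) treated several indices. Song et al. (2021) derived hardness of periodic single-index models from lattice problems. These results show that a margin can be hard to learn. They do not decide whether this matters for a copula direction that has a monotone effect and is easy to find once the margins are given. From semiparametric theory we know that oscillating nuisance functions can imitate conditional dependence (Robins et al. 2009; see also Shah and Peters 2020). That obstacle is statistical, and it disappears for smooth functions of a few indices.

In this paper we show that it returns as a computational obstacle, and we find its exact order for statistical query estimators. Take Gaussian covariates, a joint central subspace of dimension three, and for example a Frank copula whose parameter varies by a small fixed amount along one direction. The worst-case errors are as follows, under the assumptions of Section 2.

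| Margins | Estimators | Error |
|---|---|---|
| known | a sample mean | $\lesssim\sqrt{p/n}$ |
| unknown | unrestricted, $s\ge5$ | $\lesssim\sqrt{p/n}$ |
| unknown | statistical queries, large $p$, $p\le n\le e^{p^{1/3}}$ | $\asymp(\ln p/\ln n)^s$ |

The last rate is also attainable when the margins depend on all $p$ covariates. For these estimators, low-dimensional margins therefore bring no gain in the worst-case rate, and no polynomial sample size gives uniform consistency. Under a standard cryptographic assumption we also show that no polynomial-time estimator has an error bound $p^{A}n^{-\alpha}$, for any $A,\alpha>0$. This does not contradict asymptotics for fixed $p$. It shows that, with unknown margins, they cannot be made polynomial in $p$.

Section 2 introduces the model and Section 3 reviews the two notions of computational hardness. Section 4 contains the two constructions behind our results. Lower bounds follow in Section 5 and estimators in Section 6. The longer proofs are in the Appendix.

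## 2 Notation, definitions and assumptions

We observe $n\ge p\ge2$ independent copies of $(X,Y)$, where $X\sim\mathcal N(0,I_p)$ and $Y=(Y_1,Y_2)$. Increasing transformations of the responses do not affect the copula, so we take $Y\in[0,1]^2$. Write $f_x(y)=f(y\mid x)$ for the conditional density.

The conditional copula $C_x$ is the distribution function of $U=(F_{Y_1\mid X}(Y_1),F_{Y_2\mid X}(Y_2))$ given $X=x$. The *central copula subspace* $\mathcal S_{C_X}$ is the smallest subspace such that $C_x$ depends on $x$ only through the projection of $x$ onto it. The *central subspace* $\mathcal S_{Y\mid X}$ is defined in the same way with $f_x$ in place of $C_x$.

Put $\chi(y,y')=\operatorname{sgn}(y_1-y_1')\operatorname{sgn}(y_2-y_2')$. The conditional Kendall's tau is
$$
\tau_x=Q(f_x,f_x),\qquad Q(g,g')=\iint\chi(y,y')\,g(y)\,g'(y')\,dy\,dy'.
$$

Fix an integer $s\ge1$ and constants $L,\lambda>0$. Let $\nabla^jf$ be the array of all partial derivatives of order $j$ in $(y,x)$, with its Euclidean norm.

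**Assumptions.**

- **A1.** The function $f$ is $s$ times continuously differentiable, $f\le L$, and $\mathrm E\int\|\nabla^jf(y\mid X)\|^4dy\le L^4$ for $j=1,\dots,s$.
- **A2.** $\dim\mathcal S_{C_X}=1$, and $\zeta=\mathrm E(X\tau_X)$ satisfies $\|\zeta\|\ge\lambda$.
- **A3.** $\dim\mathcal S_{Y\mid X}\le D$.

We denote this model by $\mathcal P_D$. Assumption A3 bounds the dimensions of both marginal central subspaces, and it is void for $D=p$. The component of $X$ orthogonal to $\mathcal S_{C_X}$ is centered and independent of $\tau_X$, so $\zeta$ spans $\mathcal S_{C_X}$, as in Brillinger (1982).

An estimator is a line $\widehat{\mathcal S}$. Its risk is $\mathrm E\,d(\widehat{\mathcal S},\mathcal S_{C_X})$, where $d$ is the operator norm distance between the projectors. This distance is the sine of the angle between the lines, so
$$
d(\operatorname{span}\hat\zeta,\operatorname{span}\zeta)\le\|\hat\zeta-\zeta\|/\|\zeta\|. \tag{2.1}
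$$
If $\hat\zeta=0$, any line may be used. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed model parameters, but never on $n$ or $p$.

**Definition 2.1.** A copula family $\{C_\theta:|\theta|\le1\}$ is *regular* if its density $c_\theta(u)$ is positive and infinitely differentiable in $(\theta,u)\in[-1,1]\times[0,1]^2$, and its Kendall's $\tau(\theta)$ and Spearman's $\rho(\theta)$ are strictly increasing.

The Frank, Plackett, Ali–Mikhail–Haq and Farlie–Gumbel–Morgenstern families are regular on any compact interval inside their parameter range, after an affine change of parameter. The Gaussian and Clayton families are not, because of their behavior at the boundary of the square.

Given a regular family and $a\in(0,1]$, let $\mathcal M$ consist of the distributions in $\mathcal P_3$ with
$$
C_x=C_{a\tanh(b^\top x)}\quad\text{for some unit vector } b.
$$
In $\mathcal M$ the family and the link are known. Only $b$ and the margins are unknown.

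**Example 2.1 (Known margins).** Suppose the $U_i$ are observed. In $\mathcal M$, the average of $12X_i(U_{i1}-\frac12)(U_{i2}-\frac12)$ has mean $\mathrm E\{Z\rho(a\tanh Z)\}\,b\ne0$, where $Z\sim\mathcal N(0,1)$. Its mean squared error is at most $9p/n$. By (2.1), its span has risk $\lesssim\sqrt{p/n}$. ∎

## 3 Background on computational lower bounds

### 3.1 Statistical queries

The statistical query (SQ) model of Kearns (1998) describes procedures that use the data through approximate averages.

**Definition 3.1.** An *SQ procedure at sample size $n$* chooses, adaptively and possibly at random, at most $\exp(p^{1/3})$ measurable functions $q$ with $|q|\le1$. For each it receives a number within $n^{-1/2}$ of $\mathrm E\,q(X,Y)$. Its risk is the supremum over all admissible ways of answering. We write $\mathcal R_{\rm SQ}(\mathcal P)$ for the minimax risk of SQ estimators over a model $\mathcal P$.

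Lower bounds in this model are unconditional, but they do not cover every efficient algorithm. We therefore use a second notion too.

### 3.2 Continuous learning with errors

Let $v\in\mathbb R^r$ be a unit vector, let $G\sim\mathcal N(0,I_r)$ and $Z\sim\mathcal N(0,1)$ be independent, and set
$$
\varphi=(2\sqrt r\,v^\top G+\beta Z)/\sqrt{2\pi}\quad\bmod 1 .
$$
The task is to distinguish independent copies of $(G,\varphi)$, with a common uniformly drawn $v$, from copies in which $\varphi$ is uniform and independent of $G$. Real inputs are read to polynomially many digits.

**Assumption H.** For every fixed $A>0$ and $\beta=r^{-A}$, no randomized circuits of size polynomial in $r$ solve this task with advantage at least $1/4$ for all large $r$.

For these parameters, Bruna et al. (2021) give a polynomial-time quantum reduction to this task from approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Assumption H is used only in Theorem 5.2.

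## 4 Hiding a change of the copula in the margins

### 4.1 Mixtures over the margins

Random changes of size $\sigma$ in the margins can offset a change of size $\sigma^2$ in the copula. For the Gaussian family this is the familiar mechanism behind lower bounds for conditional covariances (Robins et al. 2009).

**Example 4.1.** Let $W^\pm$ be centered bivariate normal with unit variances and correlation $\theta\pm\sigma^2$, and let $Z$ be an independent standard normal variable. Given $Z$, the vector $W^\pm+\sigma Z(1,\mp1)$ has a Gaussian copula with parameter $\theta\pm\sigma^2$. Unconditionally it is normal with variances $1+\sigma^2$ and covariance $\theta$, for both signs. ∎

A general family has no such closure property, and a Taylor expansion matches the two mixtures only approximately. That is not enough here, because $\sigma$ will stay fixed while $n\to\infty$. The next result gives an exact match, with a single smooth periodic mixing variable.

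For $\xi\in\Xi=[-1,1]^2\times[0,2]$, put
$$
\theta_\pm=a(\xi_1\pm\xi_2\xi_3^2),\qquad \sigma=\sqrt a\,\xi_3 .
$$

**Proposition 4.1.** *For every regular family and every $s$ there is $a_0\in(0,1/5]$ with the following property. For $a\le a_0$ there are $C^{s+1}$ functions $\Delta_1,\Delta_2$ of $(y,\xi,\varphi)\in[0,1]\times\Xi\times\mathbb R$, of period one in $\varphi$, such that*
$$
F_1(y)=y+\sigma\Delta_1(y,\xi,\varphi),\qquad F_2^\pm(y)=y\mp\sigma\Delta_2(y,\xi,\varphi)
$$
*are distribution functions on $[0,1]$ with densities in $[1/2,3/2]$, and for all $y_1,y_2,\xi$,*
$$
\int_0^1C_{\theta_+}\{F_1(y_1),F_2^+(y_2)\}\,d\varphi=\int_0^1C_{\theta_-}\{F_1(y_1),F_2^-(y_2)\}\,d\varphi. \tag{4.1}
$$

The proof is in Appendix A.1. Let $g_\pm(y,\xi,\varphi)$ be the density of $C_{\theta_\pm}(F_1,F_2^\pm)$. By (4.1),
$$
\bar g(y,\xi)=\int_0^1g_\pm(y,\xi,\varphi)\,d\varphi \tag{4.2}
$$
does not depend on the sign. Moreover, $g_\pm$ is a smooth function of $y$, $\xi$, $\Delta_j$ and $\partial_y\Delta_j$ that reduces to $c_{a\xi_1}(y)$ at $\xi_3=0$. Hence
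$$
g_\pm(y,\xi,\varphi)=c_{a\xi_1}(y)+\xi_3\,\tilde g_\pm(y,\xi,\varphi), \tag{4.3}
$$
where $\tilde g_\pm$ has bounded continuous derivatives up to order $s$.

### 4.2 A phase that polynomials cannot detect

The mixing variable $\varphi$ has to be a smooth function of the covariates. The next result, proved in Appendix A.2, provides one that looks independent of them to all polynomials of degree $k$.

**Proposition 4.2.** *There is a constant $A_s\ge1$ such that for every integer $k\ge1$ some smooth $\phi_k:\mathbb R\to\mathbb R$ satisfies $|\phi_k^{(j)}|\le A_s\sqrt k$ for $j=1,\dots,s$, and*
$$
\mathrm E[P(Z)\,w\{\phi_k(Z)\}]=\mathrm E\{P(Z)\}\int_0^1w(\varphi)\,d\varphi,\qquad Z\sim\mathcal N(0,1), \tag{4.4}
$$
*for all polynomials $P$ of degree at most $k$ and all bounded measurable $w$ of period one.*

Damian et al. (2024) constructed smooth links that match any prescribed number of conditional Gaussian moments. Here we need in addition a uniform phase and derivatives of order $\sqrt k$. The latter determines the exponent in our lower bound.

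## 5 Lower bounds for the central copula subspace

Throughout this section we fix a regular family and $a\le a_0$.

### 5.1 The least favorable models

Let $\omega\ge1$, and let $\phi$ be smooth with $|\phi^{(j)}|\le\omega$ for $j=1,\dots,s$. Set
$$
\delta=\tfrac12\omega^{-2s},\qquad b_\pm=\sqrt{1-\delta^2}\,e_1\pm\delta e_2 .
$$
The lines spanned by $b_+$ and $b_-$ are at distance $2\delta\sqrt{1-\delta^2}\ge\delta$. Define $\xi_1(x)$ and $R(x)$ by $\tanh(b_\pm^\top x)=\xi_1(x)\pm\delta R(x)$, and put
$$
\xi_2=R\,(1+R^2)^{-1/2},\qquad \xi_3=\sqrt\delta\,(1+R^2)^{1/4}. \tag{5.1}
$$
Since $|\delta R|\le1$, we have $\xi(x)\in\Xi$. Also $\theta_\pm=a\tanh(b_\pm^\top x)$. For a unit vector $v\perp e_1,e_2$, let $P_{\pm,v}$ have conditional density
$$
f_{\pm,v}(y\mid x)=g_\pm\{y,\xi(x),\phi(v^\top x)\}. \tag{5.2}
$$

**Lemma 5.1.** *There are $L_0,\lambda_0>0$, depending only on the family, $a$ and $s$, such that $P_{\pm,v}\in\mathcal M$ whenever $L\ge L_0$ and $\lambda\le\lambda_0$. Its central copula subspace is $\operatorname{span}(b_\pm)$.*

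*Proof.* The conditional copula is $C_{a\tanh(b_\pm^\top x)}$, so A2 holds with $\lambda_0=\mathrm E\{Z\tau(a\tanh Z)\}>0$. The density depends only on $x_1$, $x_2$ and $v^\top x$, which gives A3.

Assumption A1 is invariant under rotations of $x$, so we may take $v=e_3$. From
$$
R(x)=\frac{x_2}2\int_{-1}^1\tanh'\bigl(\sqrt{1-\delta^2}\,x_1+t\delta x_2\bigr)\,dt
$$
we see that $R$ and its derivatives are $\lesssim1+|x_2|$, uniformly in $\delta$. The derivatives of $\xi_1$ are bounded. Those of order $j\ge1$ of $\xi_2$ and $\xi_3/\sqrt\delta$ are $\lesssim(1+|x_2|)^j$. By (4.3) and the chain rule, each derivative of $f_{\pm,v}$ of order at most $s$ is
$$
\lesssim1+\sqrt\delta\,\omega^s(1+|x_2|)^{2s}\le1+(1+|x_2|)^{2s}.
$$
This has a finite fourth moment, and $g_\pm$ is bounded. ∎

### 5.2 Statistical query estimators

The next lemma uses the correlation argument of Feldman et al. (2017) and Diakonikolas et al. (2017).

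**Lemma 5.2.** *Let $p\le n\le\exp(p^{1/3})$ and $k=\lceil4\ln n/\ln p\rceil$. Define $P_{\pm,v}$ by (5.2), with $\phi=\phi_k$ and any measurable $\Xi$-valued function $\xi$ of $(x_1,x_2)$. There are a finite set $\mathcal V$ of directions and admissible answering rules with the following property. For $v$ uniform on $\mathcal V$, every SQ procedure receives identical answers under $P_{+,v}$ and $P_{-,v}$ with probability $1-o(1)$. The bound is uniform as $p\to\infty$.*

*Proof.* Draw $\lfloor e^{\sqrt p/5}\rfloor$ independent normalized sign vectors in the last $p-2$ coordinates. By Hoeffding's inequality, a given pair has $|v^\top v'|>p^{-1/4}$ with probability at most $2\exp\{-(p-2)/(2\sqrt p)\}$. For large $p$, a union bound gives a set $\mathcal V$ of this size with no such pair.

Let $P_0$ have conditional density $f_0(y\mid x)=\bar g\{y,\xi(x)\}$. Fix a sign, put $r_v=f_{\pm,v}-f_0$, and write $\langle g,g'\rangle=\mathrm E\int g(y,X)g'(y,X)\,dy$. Note that $|r_v|\le L_0$.

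Let $h_j$ be the orthonormal Hermite polynomials. For fixed $(y,x_1,x_2)$, equations (4.2) and (4.4) show that the expansion of $r_v$ in the $h_j(v^\top x)$ contains only degrees $j>k$. Since $\mathrm E\{h_i(v^\top X)h_j(v'^\top X)\}=1_{i=j}(v^\top v')^j$, distinct $v,v'\in\mathcal V$ satisfy
$$
|\langle r_v,r_{v'}\rangle|\le L_0^2\,p^{-(k+1)/4}\le L_0^2\,p^{-1/4}/n\le 1/(2n)
$$
for large $p$.

Suppose a query $q$ has $|\langle q,r_v\rangle|>n^{-1/2}$ for exactly $N$ directions $v$. Sum these $r_v$ with the signs of $\langle q,r_v\rangle$. The Cauchy–Schwarz inequality gives
$$
N^2/n\le NL_0^2+N^2/(2n),\qquad\text{so}\qquad N\le2L_0^2n.
$$

Answer each query by its expectation under $P_0$ whenever this is admissible, and by its true expectation otherwise. Fix the internal randomness of the procedure, and consider the queries it makes when all answers come from $P_0$. These answers are admissible under both $P_{+,v}$ and $P_{-,v}$, except for at most $4L_0^2n\exp(p^{1/3})=o(|\mathcal V|)$ directions. ∎

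**Theorem 5.1.** *Let the family be regular, $a\le a_0$, $L\ge L_0$ and $\lambda\le\lambda_0$. For all large $p$ and $p\le n\le\exp(p^{1/3})$,*
$$
\mathcal R_{\rm SQ}(\mathcal M)\gtrsim\Bigl(\frac{\ln p}{\ln n}\Bigr)^{s}.
$$

*Proof.* Use the models of Section 5.1 with $\phi=\phi_k$, $k$ as in Lemma 5.2, and $\omega=A_s\sqrt k$. They lie in $\mathcal M$ by Lemma 5.1. With probability at least $1/2$ the estimator returns the same line for both signs, and its two errors then sum to at least $\delta$. The risk, averaged over $v$ and the sign, is therefore at least $\delta/4\asymp k^{-s}$. Finally, $k\le5\ln n/\ln p$. ∎

For $n=p^\kappa$ the lower bound is a positive constant. The functions of $(y,x_1,x_2,v^\top x)$ in (5.2) then depend on $\kappa$ but not on $p$. The difficulty thus comes from two fixed three-index models placed among more and more covariates.

**Remark 5.1.** If an association measure is one-to-one in $\theta$, its central subspace equals $\mathcal S_{C_X}$ in $\mathcal M$ (Nagler et al. 2025, Example 6.1). The bound therefore applies to the central $\rho$ and $\tau$ subspaces as well.

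**Remark 5.2.** Lemma 5.2 also applies to the simplifying assumption $\mathcal S_{C_X}=\{0\}$. Take $\xi=(\delta\tanh x_1,\tanh x_1,\sqrt\delta)$, so that $\theta_-=0$ and $\theta_+=2a\delta\tanh x_1$. For $n=p^\kappa$ these are two fixed two-index models, and only the first is simplified. For any SQ test, the two worst-case error probabilities sum to at least $1-o(1)$.

### 5.3 Polynomial-time estimators

The next bound is weaker in order, but covers all efficient methods. In particular, it covers any polynomial-time implementation of the two-step procedure of Nagler et al. (2025). As in Song et al. (2021), the reduction generates the responses from the phases $\varphi_i$.

**Theorem 5.2.** *Let $\mathcal M$ be as in Theorem 5.1, and suppose Assumption H holds. Let $\kappa\in\mathbb N$, $\epsilon>0$ and $n=p^\kappa$. No estimator computable by randomized circuits of size polynomial in $p$ has risk at most $p^{-\epsilon}$ over $\mathcal M$ for all large $p$.*

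*Proof.* Suppose such an estimator exists. Given $r$, set $p=r^K$ for an integer $K\ge\max(2,2s/\epsilon)$, and set $\beta=n^{-2}$. Use Section 5.1 with $\omega=\sqrt{2r/\pi}$ and $\phi(z)=\omega z$. Then $\delta\asymp r^{-s}$, so $p^{-\epsilon}=o(\delta)$.

Given pairs $(G_i,\varphi_i)$, $i\le n$, place $G_i$ in coordinates $3,\dots,r+2$ of $X_i$. Fill the other coordinates with independent standard normal variables. Draw one random sign, and draw $Y_i$ from $g_\pm\{\cdot,\xi(X_i),\varphi_i\}$. Run the estimator on the $(X_i,Y_i)$. Accept if its output is strictly closer to $\operatorname{span}(b_\pm)$ for the drawn sign than for the other.

If the $\varphi_i$ are independent and uniform, the sample is independent of the sign by (4.2). We then accept with probability at most $1/2$. Otherwise, since $g_\pm$ is Lipschitz and periodic in $\varphi$, the sample is within total variation distance $O(n\beta)$ of a sample from $P_{\pm,v}$. By Markov's inequality, we then accept with probability $1-o(1)$.

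The $g_\pm$ are fixed Lipschitz functions on a six-dimensional box. They can be tabulated to accuracy $n^{-2}$ in polynomial size. Sampling from these tables and rounding change the acceptance probabilities by $o(1)$. This contradicts Assumption H. ∎

A risk bound of order $p^An^{-\alpha}$ with $\alpha>0$ is excluded by taking $\kappa>A/\alpha$.

## 6 Estimation of the central copula subspace

### 6.1 A sliced moment estimator

We now attain the rate of Theorem 5.1 without estimating the margins or their central subspaces. The vector $\zeta$ is a quadratic functional of $f$. We combine a series estimator for such functionals (Laurent 1996) with slicing of the responses (Li 1991).

Let $k=\lfloor\ln n/(32\ln p)\rfloor$. If $k=0$, return any line. Otherwise, divide $[0,1]^2$ into equal squares $I_i$, $i\in\{1,\dots,k^s\}^2$. Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^p$, and define
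$$
\mu_{\alpha,i}=\mathrm E\{h_\alpha(X)1_{Y\in I_i}\},\qquad \nu_{\alpha,i}=\mathrm E\{Xh_\alpha(X)1_{Y\in I_i}\}.
$$
Clip each scalar integrand at $\pm n^{1/4}$. Estimate its expectation by the sample mean, or by one rescaled query. The estimator $\widehat{\mathcal S}$ is the span of
$$
\hat\zeta=\sum_{|\alpha|\le k}\sum_{i,j}\chi(i,j)\,\hat\nu_{\alpha,i}\,\hat\mu_{\alpha,j}.
$$

The following result is proved in Appendix A.3.

**Theorem 6.1.** *Under A1 and A2, both versions of $\widehat{\mathcal S}$ have risk $\lesssim(\ln p/\ln n)^s$ for all $n\ge p\ge2$. The sample version runs in time polynomial in $n$. The SQ version makes $O(n^{1/4})$ queries.*

Since $\mathcal M\subseteq\mathcal P_D\subseteq\mathcal P_p$ for $3\le D\le p$, we obtain the exact order.

**Corollary 6.1.** *Under the conditions of Theorem 5.1, and uniformly in $3\le D\le p$,*
$$
\mathcal R_{\rm SQ}(\mathcal M)\asymp\mathcal R_{\rm SQ}(\mathcal P_D)\asymp\Bigl(\frac{\ln p}{\ln n}\Bigr)^s .
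$$

Knowing the copula family, knowing the link, and knowing that three indices suffice together improve the SQ risk by at most a constant factor. We have not determined the rate for $D\le2$.

### 6.2 Estimation without computational constraints

With unlimited computation, Assumption A3 changes the rate completely. We fit $f$ by searching over all $D$-dimensional subspaces, and then apply the usual first-order correction for a quadratic functional (see Bickel and Ritov 1988). Details are in Appendix A.4.

**Theorem 6.2.** *For fixed $D$ and all $n\ge p\ge\max(D,2)$, there is an estimator whose risk over $\mathcal P_D$ is*
$$
\lesssim\sqrt{p/n}+(p/n)^{s/(s+D+1)}\ln^{3/2}(2n/p).
$$
*It is uniformly consistent as $n/p\to\infty$, and its risk is $\lesssim\sqrt{p/n}$ if $s>D+1$.*

For $D=3$ and $s\ge5$, accuracy $\epsilon$ is thus reached with $O(p/\epsilon^2)$ observations. For fixed small $\epsilon$ and large $p$, SQ estimators need $n=p^{\kappa}$ with $\kappa\asymp\epsilon^{-1/s}$.

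## Appendix A Technical proofs

### A.1 Proof of Proposition 4.1

Let $m=s+1$ and $a\le1/5$. We reduce (4.1) to a perturbed quadratic equation and remove the error in stages, in the spirit of Nash (1954). Each stage uses its own interval of values of $\varphi$.

**Reduction to a quadratic equation.** Extend $(\theta,u)\mapsto C_\theta(u)$ smoothly to $\mathbb R^3$. Write $\theta=a\xi_1$, so that $\theta_\pm=\theta\pm\sigma^2\xi_2$. For $w\in\mathbb R^2$, set
$$
\Gamma(w)=\frac12\sum_{\varepsilon=\pm1}\Bigl\{C_{\theta_+}(y_1+\varepsilon\sigma w_1,\,y_2-\varepsilon\sigma w_2)-C_{\theta_-}(y_1+\varepsilon\sigma w_1,\,y_2+\varepsilon\sigma w_2)\Bigr\}.
$$
Then $\Gamma(0)=2\sigma^2c_\theta(y)K_0(y,\xi)$, where
$$
K_0=\frac{\xi_2}{2c_\theta(y)}\int_{-1}^1(\partial_\theta C)_{\theta+t\sigma^2\xi_2}(y)\,dt .
$$
The function $K_0$ vanishes when $y$ is on the boundary of the square.

The function $\Gamma$ is even in $w$. Its Hessian in $w$ is $\sigma^2$ times a smooth matrix. At $\sigma=0$ this matrix has zero diagonal and off-diagonal entries $-2c_\theta(y)$. Taylor's formula with integral remainder, first in $w$ and then in $\sigma$, gives
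$$
\Gamma(w)=2\sigma^2c_\theta(y)\bigl\{K_0-w_1w_2+\sqrt a\,\Psi(y,\xi,w)\bigr\},\qquad \Psi=\sum_{i=0}^2w_1^iw_2^{2-i}\,\Psi_i . \tag{A.1}
$$
Here $K_0$ is a fixed smooth function of $(y,\theta,\xi_2,\sigma)$, and each $\Psi_i$ is $\xi_3$ times a fixed smooth function of $(y,\theta,\xi_2,\sigma,w)$. Their derivatives in $(y,\xi,w)$ are therefore bounded uniformly in $a$, for bounded $w$.

**A measure of size for the errors.** Let $\mathcal D$ be the set of pairs $\Delta=(\Delta_1,\Delta_2)$ of $C^m$ functions on $[0,1]\times\Xi\times\mathbb R$ that vanish for $\varphi\notin[0,1]$. Let $\|\Delta\|$ be the largest supremum norm of a partial derivative of order at most $m$ of either component. With $\Delta_j$ evaluated at $(y_j,\xi,\varphi)$, define
$$
B(\Delta)=\int_0^1\Delta_1\Delta_2\,d\varphi,\qquad N(\Delta)=\int_0^1\Psi(y,\xi,\Delta_1,\Delta_2)\,d\varphi .
$$
We shall solve
$$
B(\Delta)=K_0+\sqrt a\,N(\Delta). \tag{A.2}
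$$
To avoid losing derivatives from one stage to the next, we measure a function $K(y,\xi)$ by
$$
[K]=\inf\{\|\Delta\|^2:\ \Delta\in\mathcal D,\ B(\Delta)=K\}.
$$
Scalars can be moved between the two components. So $[K]$ is also the infimum of the product of their $C^m$ norms, and $[tK]=|t|[K]$. Clearly $\sup|K|\le[K]$.

**Lemma A.1.**

1. *If $\{j(j+1)\}^{2m+1}[K_j]$ is finite for all $j$ and tends to zero, then $[\sum_{j\ge1}K_j]\le2\sup_j\{j(j+1)\}^{2m+1}[K_j]$.*
2. *$[K_0]$ is bounded uniformly in $a$. For every $M$ there is $A_M$, independent of $a$, with $[N(\Delta)]\le A_M\|\Delta\|^2$ whenever $\|\Delta\|\le M$.*
3. *If $[K]<\infty$ and $K$ vanishes on the boundary of the square, then $K=B(\Delta)$ for some $\Delta\in\mathcal D$ that vanishes at $y\in\{0,1\}$ and has $\|\Delta\|^2\le10[K]$.*

*Proof.* 1. Choose representations of the $K_j$ with squared norms at most $2[K_j]$. Replacing $\Delta(\varphi)$ by $l^{-1/2}\Delta\{(\varphi-\varphi_0)/l\}$, $l\le1$, moves a representation to an interval of length $l$. This preserves $B$ and multiplies the squared norm by at most $l^{-2m-1}$. Move the $j$th representation to $[1/(j+1),1/j]$ and add them. The supports do not overlap and the norms tend to zero, so the sum converges in $C^m$ and has the stated bound.

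2. Extend $\Psi_i$ from $(y,w)\in[0,1]^2\times[-M,M]^2$ to a smooth periodic function of these four variables. Its real Fourier series, ordered by increasing frequency, has the form
$$
\Psi_i=\sum_{j\ge1}S_j(y_1,w_1)\,T_j(y_2,\xi,w_2),\qquad \|S_j\|_{C^m}\|T_j\|_{C^m}\lesssim j^{-4m-3}.
$$
Let $\psi(\varphi)$ be smooth, equal to one on $[0,1]$ and supported in $[-1,2]$. The contribution of the $j$th term to $N(\Delta)$ is the integral over $\mathbb R$ of the product of
$$
\psi\,S_j(y_1,\Delta_1)\,\Delta_1^i\qquad\text{and}\qquad\psi\,T_j(y_2,\xi,\Delta_2)\,\Delta_2^{2-i}.
$$
By the chain rule, the product of their $C^m$ norms is $\lesssim j^{-4m-3}\|\Delta\|^2$. Rescale $[-1,2]$ to $[0,1]$ and apply part 1, first to the sum over $j$ and then to the sum over $i$. For $K_0$, use its Fourier series in $y$ and multiply both factors by a fixed bump function of $\varphi$ with unit $L^2$ norm.

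3. Let $\Lambda u(y)=u(y)-(1-y)u(0)-yu(1)$. Applying $\Lambda$ in $y_1$ and in $y_2$ leaves $K$ unchanged. Hence $B(\Delta)=K$ implies $B(\Lambda\Delta_1,\Lambda\Delta_2)=K$. The operator $\Lambda$ increases the norm by a factor of at most three. ∎

**The iteration.** Put $K_1=2K_0$, and choose $M$ independent of $a$ with $M^2\ge10[K_1]$. Take $a_0$ so small that
$$
4M\sqrt{a_0}\le1,\qquad 20A_M\sqrt{a_0}\le4^{-m-1}.
$$
Given $K_j$, let $\Delta^{(j)}$ be its representation from part 3, and set $K_{j+1}=2\sqrt a\,N(\Delta^{(j)})$. By part 2 and induction,
$$
\|\Delta^{(j)}\|\le M\,2^{-(m+1)(j-1)}. \tag{A.3}
$$

For the induction to continue, $K_{j+1}$ must vanish on the boundary. Since $\sigma M\le1/2$, the maps $y\mapsto y\pm\sigma\Delta^{(j)}_i$ fix $0$ and $1$ and have derivatives in $[1/2,3/2]$. In $\Gamma(\Delta^{(j)})$ the copulas are therefore evaluated inside the square. On its boundary, one component of $\Delta^{(j)}$ is zero. The identities $C_\theta(0,u)=C_\theta(u,0)=0$ and $C_\theta(1,u)=C_\theta(u,1)=u$ then give $\Gamma(\Delta^{(j)})=0$. By (A.1), $\Psi$ vanishes there when $\xi_3>0$. It also vanishes when $\xi_3=0$.

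Now put $\Delta^*(\varphi)=\sum_{j\ge1}\Delta^{(j)}(2^j\varphi-1)$. By (A.3) the series converges in $C^m$. Its terms are supported on the non-overlapping intervals $[2^{-j},2^{1-j}]$, so
$$
B(\Delta^*)=\sum_{j\ge1}2^{-j}K_j=K_0+\sqrt a\sum_{j\ge1}2^{-j}N(\Delta^{(j)})=K_0+\sqrt a\,N(\Delta^*).
$$
This is (A.2), and (A.1) gives $\int_0^1\Gamma(\Delta^*)\,d\varphi=0$.

Finally, let $\Delta(\varphi)=\Delta^*(2\varphi)-\Delta^*(2\varphi-1)$ on $[0,1]$, extended periodically. It is $C^m$, vanishes at $y\in\{0,1\}$, and satisfies $\sigma|\partial_y\Delta_i|\le1/2$. The difference between the two sides of (4.1) equals $\int_0^1\Gamma(\Delta^*)\,d\varphi=0$. ∎

### A.2 Proof of Proposition 4.2

Let $\ell=(Ak)^{-1/2}$ and $\epsilon=e^{-Ak}$, where $A$ is large and depends only on $s$. The linear phase $z/\ell$ satisfies (4.4) up to an exponentially small error. We remove this error by a change of variable.

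Let $u_j(z)=(2^jj!\sqrt\pi)^{-1/2}H_j(z)e^{-z^2/2}$, $0\le j\le k$, be the Hermite functions. They are orthonormal in $L^2(\mathbb R)$. They span the products of the normal density with polynomials of degree at most $k$. Cauchy's estimate for the generating function $e^{2zt-t^2}$ on $|t|=\sqrt j$ gives $|H_j(z)|\le\sqrt{j!}\,e^{5j+|z|^2/4}$. Hence
$$
|u_j(x+\mathrm iy)|\le e^{5k-x^2/4+y^2}. \tag{A.4}
$$

Write $\mathsf Su(z)=\ell\sum_{\nu\in\mathbb Z}u(z+\nu\ell)$, and let $u$ be one of the $u_j$ or $u_iu_j$. Shifting the contour by $|t|/4$ and using (A.4) bounds its Fourier transform by $|\hat u(t)|\le4e^{10k-t^2/8}$. On the strip $|\operatorname{Im}z|<\ell$, Poisson summation gives
$$
\Bigl|\mathsf Su(z)-\int u\Bigr|\le8e^{10k}\sum_{\nu\ge1}e^{-\pi^2\nu^2Ak/2+2\pi\nu}\le\epsilon. \tag{A.5}
$$

Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on this strip that have period $\ell$ and are real on $\mathbb R$. Integrating the Fourier series term by term gives $E_j\in\mathcal B$ with $E_j'=\mathsf Su_j-\int u_j$ and $\|E_j\|_\infty\le\epsilon$.

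For $\alpha\in\mathcal B^{k+1}$ with $\|\alpha\|=\max_i\|\alpha_i\|_\infty\le2\epsilon$, put $\eta=\sum_i\alpha_iu_i$. By (A.4),
$$
|\eta|\le3(k+1)e^{5k}\|\alpha\|\le1. \tag{A.6}
$$
We solve
$$
\mathsf S\Bigl[\int_z^{z+\eta(z)}u_j(w)\,dw\Bigr]=-E_j,\qquad j=0,\dots,k. \tag{A.7}
$$
Write $N_j(z,\eta)=\int_z^{z+\eta}\{u_j(w)-u_j(z)\}\,dw$. Since the $\alpha_i$ are periodic, (A.7) is equivalent to
$$
\alpha_j=-E_j-\sum_i\alpha_i\bigl(\mathsf S[u_iu_j]-1_{i=j}\bigr)-\mathsf S[N_j(\cdot,\eta)].
$$
By (A.4) and Cauchy's estimate, $|\partial_\eta N_j|\lesssim|\eta|\,e^{5k-(\operatorname{Re}z)^2/8}$. Together with (A.5) and (A.6), this shows that the right side is Lipschitz in $\alpha$ with constant $\lesssim(k+1)^2e^{15k}\epsilon$. For large $A$ this is at most $1/2$, for every $k\ge1$. At $\alpha=0$ the right side has norm at most $\epsilon$. It is therefore a contraction of the ball of radius $2\epsilon$, and (A.7) has a solution.

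On the real line, Cauchy's estimate gives $|\eta^{(j)}|\le6\,j!\,\ell^{-j}(k+1)e^{5k}\epsilon\le1/2$ for $j\le s$ and large $A$. So $T(z)=z+\eta(z)$ is a diffeomorphism of $\mathbb R$, and the derivatives of $T^{-1}$ of orders $1,\dots,s$ are bounded independently of $k$. The function $\phi_k=T^{-1}/\ell$ thus satisfies the derivative bounds.

Differentiating (A.7) gives $\mathsf S[(u_j\circ T)T']=\int u_j$. For $w$ of period one it follows that
$$
\int u_j(z)\,w\{\phi_k(z)\}\,dz=\frac1\ell\int_0^\ell\mathsf S[(u_j\circ T)T'](t)\,w(t/\ell)\,dt=\int u_j\int_0^1w .
$$
Linear combinations give (4.4). ∎

### A.3 Proof of Theorem 6.1

If $k=0$, then $\ln p/\ln n>1/32$ and there is nothing to prove. Let $k\ge1$, and let $\zeta_k$ be $\hat\zeta$ with the true moments inserted.

**Bias.** Define $Q_k$ like $Q$, but with kernel $\chi(i,j)$ on $I_i\times I_j$. The two kernels differ only when the points share a row or a column of the grid, and then by at most one. Hence $|\tau_x-Q_k(f_x,f_x)|\le2Lk^{-s}$. Also $|Q_k(g,g')|\le\|g\|_2\|g'\|_2$.

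Fix a unit vector $e$, and put $f^e(y,x)=(e^\top x)f(y\mid x)$. For $G\in\{f,f^e\}$, let $G_\alpha=\mathrm E\{h_\alpha(X)G(\cdot,X)\}\in L^2([0,1]^2)$. Gaussian integration by parts gives
$$
\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-s+1)\,\|G_\alpha\|_2^2=\mathrm E\int\|\nabla_x^sG\|^2dy .
$$
Since $\|\nabla_x^sf^e\|\le|e^\top x|\,\|\nabla^sf\|+s\|\nabla^{s-1}f\|$, the right side is $\lesssim1$ by A1 and the Cauchy–Schwarz inequality. Also $\sum_\alpha\|G_\alpha\|_2^2\le L^2$. Therefore
$$
\sum_{|\alpha|>k}\|G_\alpha\|_2^2\lesssim k^{-s}. \tag{A.8}
$$
By Parseval's identity,
$$
\bigl|\mathrm E\{e^\top X\,Q_k(f_X,f_X)\}-e^\top\zeta_k\bigr|=\Bigl|\sum_{|\alpha|>k}Q_k(f^e_\alpha,f_\alpha)\Bigr|\lesssim k^{-s}.
$$
Taking the supremum over $e$ gives $\|\zeta-\zeta_k\|\lesssim k^{-s}$.

**Estimation error.** Every scalar integrand has second moment at most $2k+1$, because $\mathrm E\{X_l^2h_\alpha(X)^2\}=2\alpha_l+1$. Clipping changes its mean by at most $(2k+1)n^{-1/4}$. Averaging or querying adds a root mean squared error of at most $n^{-1/4}$. Each scalar product in $\hat\zeta$ thus has mean absolute error $\lesssim k^2n^{-1/4}$.

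There are at most $p(p+1)^kk^{4s}$ such products, and $(p+1)^{k+1}\le p^{4k}\le n^{1/8}$. Since $k\le\ln n$,
$$
\mathrm E\|\hat\zeta-\zeta_k\|\lesssim k^{4s+2}n^{-1/8}\lesssim k^{-s}.
$$
The risk bound follows from (2.1) and $k\ge\ln n/(64\ln p)$. The number of moments is at most $n^{1/8}k^{2s}$, which gives the claims on time and queries. ∎

### A.4 Proof of Theorem 6.2

Write $\|g\|^2=\mathrm E\int g(y,X)^2dy$ and $\epsilon^2=(p/n)^{s/(s+D+1)}$.

**A finite approximation of the model.** Each density in $\mathcal P_D$ has the form $g(y,V^\top x)$, where $V\in\mathbb R^{p\times D}$ has orthonormal columns. Project $g$ onto the functions that are polynomials of degree at most $k=\lceil\epsilon^{-2/s}\rceil$ in the $D$ indices, and piecewise polynomials of degree less than $s$ in $y$ on a grid of mesh $1/\lceil\epsilon^{-1/s}\rceil$. By (A.8) and the Bramble–Hilbert lemma, the projection $\tilde g$ is within $O(\epsilon)$ of $g$. It lies in a ball of radius $L$ in a space of dimension $O(\epsilon^{-(2D+2)/s})$.

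The Hermite coefficient tensor of degree $j$ of $\tilde g(y,V^\top x)$ is obtained from that of $\tilde g$ by applying $V^{\otimes j}$. In operator norm, $\|V^{\otimes j}-V'^{\otimes j}\|\le j\|V-V'\|$. Replacing $V$ by $V'$ therefore changes the function by at most $kL\|V-V'\|$. The matrices $V$ have an $\epsilon/k$-net of size at most $(3k/\epsilon)^{pD}$. It follows that the model has an $O(\epsilon)$-net $\mathcal F$, which we may take inside the model, with
$$
\ln|\mathcal F|\lesssim(p+\epsilon^{-(2D+2)/s})\ln(2/\epsilon)\lesssim n\epsilon^2\ln(2n/p).
$$

**A preliminary estimator.** On the first half of the sample, let $\hat f$ minimize the average of $\gamma_g=\int g(y\mid X)^2dy-2g(Y\mid X)$ over $g\in\mathcal F$. The variable $\gamma_g-\gamma_f$ is bounded, has mean $\|g-f\|^2$, and has variance $\lesssim\|g-f\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$, all these averages differ from their means by at most
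$$
\tfrac12\|g-f\|^2+O\{(\ln|\mathcal F|+t)/n\}.
$$
Comparing $\hat f$ with the element of $\mathcal F$ nearest to $f$, and integrating over $t$, gives $\mathrm E\|\hat f-f\|^2\lesssim\epsilon^2\ln(2n/p)$.

**The correction.** On the second half of the sample, let $\hat\zeta$ be the average of $X_iW_i$, where
$$
W_i=2\int\chi(Y_i,y)\,\hat f(y\mid X_i)\,dy-Q(\hat f_{X_i},\hat f_{X_i}).
$$
Condition on the first half. Since $|W_i|\le3$, the root mean squared distance of $\hat\zeta$ from its mean is $\lesssim\sqrt{p/n}$. By symmetry of $Q$,
$$
\mathrm E(W_i\mid X_i=x)=\tau_x-R(x),\qquad R(x)=Q(\hat f_x-f_x,\hat f_x-f_x).
$$
We have $|R|\le4$ and $\mathrm E|R(X)|\le\|\hat f-f\|^2$. For a unit vector $e$, split according to whether $|e^\top X|$ exceeds $t=\{2\ln(2n/p)\}^{1/2}$. This gives
$$
|\mathrm E\{e^\top X\,R(X)\}|\le t\,\|\hat f-f\|^2+4e^{-t^2/2}.
$$
Thus $\mathrm E\|\hat\zeta-\zeta\|\lesssim\sqrt{p/n}+\epsilon^2\ln^{3/2}(2n/p)$, and (2.1) completes the proof. ∎
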